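# Minimax Regret on Every Bounded-Depth Tree in Extensive-Form Games with Adversarial Linear Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study imperfect-information extensive-form games whose rewards are linear in $d$ features. The reward parameter may change between episodes, and the learner receives composite features after each episode. We show that the minimax regret is governed by the *coverage number* $W_d$, the largest number of terminal sequences that $d$ pure policies can jointly reach.

Consider any information set tree with $H$ steps, $N$ terminal sequences, one initial information set, and at least two actions at each final one. We prove an upper bound of $17H\sqrt{W_dT\log N}$ and, for $T\ge W_d$, a lower bound of $\sqrt{W_dT}/(2H\log_2(2W_d))^{O(H)}$. For fixed $H$, the minimax regret on each such tree is therefore $\widetilde\Theta(\sqrt{W_dT})$. This can be polynomially smaller than both the known linear and the known tabular bounds. The same construction shows that the tabular rate $\widetilde O(\sqrt{NT})$ is optimal on every such tree, even with known transitions and no opponent.

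## 1 Introduction

In an imperfect-information extensive-form game (IIEFG), a player acts on information sets (infosets) without seeing the state. With $X$ infosets, $A$ actions and bandit feedback, the optimal regret over $T$ episodes is $\widetilde\Theta(\sqrt{XAT})$ on the worst tree, ignoring the horizon $H$ (Bai et al., 2022; Fiegel et al., 2023).

The manuscript *Towards Provably Efficient Learning of Extensive-Form Games with Imperfect Information and Linear Function Approximation*, cited as [LS], asks how much linear rewards can help. Its algorithm LSFTRL receives *composite features* after each episode. These are state features weighted by the transitions and the opponent's policy. The stated regret bounds are $\widetilde O(\sqrt{HXdT})$ and $\widetilde O(H\sqrt{\lambda dT})$, where $\lambda$ measures how unevenly infosets are reached. The lower bound, $\Omega(\sqrt{d\min(d,H)T})$, concerns one tree and involves neither $X$ nor $\lambda$.

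The estimator of [LS] uses only the current episode, so its mean and variance calculations allow the reward parameter to vary. We work in this adversarial form of the model and ask:

*On a given game tree, by how much can $d$-dimensional composite features reduce the regret?*

We answer this up to logarithmic factors for every fixed horizon. Throughout, trees have one initial infoset and at least two actions at each final infoset. We write $N$ for the number of terminal sequences, which is $\Theta(XA)$ when every infoset has $A\ge2$ actions.

- **An upper bound.** We obtain regret $O(H\sqrt{W_dT\log N})$ (Theorem 3.3). On some three-step trees this is $\widetilde O(A\sqrt T)$, while the earlier bounds are at least $A^{3/2}\sqrt T$.
- **A lower bound on every tree.** For fixed $H$ and $T\ge W_d$, every algorithm has worst-case regret $\widetilde\Omega(\sqrt{W_dT})$ (Theorem 4.1). This is our main result.
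- **Two further consequences.** With a fixed parameter and no opponent, every tree of fixed depth forces regret $\widetilde\Omega(\sqrt{\min(d,N)T})$ once $T\ge\min(d,N)$ (Theorem 4.2). With a varying parameter, on regular trees of fixed depth with power-of-two branching, the rate $\sqrt{\lambda dT}$ is optimal until it meets the tabular rate (Theorem 4.3).

**Table 1.** Regret bounds for fixed $H$ and large $T$.

| Result | Trees | Reward parameter | Regret |
|---|---|---|---|
| Fiegel et al. (2023) | every | tabular | $\widetilde O(\sqrt{NT})$ |
| LSFTRL [LS] | every | fixed | $\widetilde O(\sqrt{XdT})$, $\widetilde O(\sqrt{\lambda dT})$ |
| Lower bound [LS] | one | fixed | $\Omega(\sqrt{dT})$ |
| Theorems 3.3 and 4.1 | every | varying | $\widetilde\Theta(\sqrt{W_dT})$ |
| Theorem 4.2 | every | fixed | $\widetilde\Omega(\sqrt{\min(d,N)T})$ |

### 1.1 Related Work

**Learning IIEFGs.** Kozuno et al. (2021), Bai et al. (2022) and Fiegel et al. (2023) develop the tabular bandit theory. Recent preprints treat unknown trees and classes of trees with a prescribed depth profile (arXiv:2612.33765; arXiv:2612.47225). The lower bounds in this line select a convenient tree from a class. Zhao et al. (2025) give a published treatment of composite features, with regret $\widetilde O(\lambda H\sqrt{dT})$ for large $T$.

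With full-information feedback, Fan et al. (2024) and Soleymani et al. (2026) prove lower bounds for each tree in terms of its number of pure policies. We know of no earlier bandit lower bound for adaptive learners that matches the upper bounds on every bounded-depth tree, even in the tabular case.

**Moment matching.** Priors with matching moments are a classical tool for estimating nonsmooth functionals such as the $L_1$ norm (Lepski et al., 1999; Cai and Low, 2011). Our use of alternating binomial weights on perfect squares comes from the dual polynomial for OR (Špalek, 2008). Composing such objects along a tree is familiar from approximate degree (Bun and Thaler, 2013; Sherstov, 2013). Here the composition must withstand adaptively sampled noisy trajectories.

## 2 Preliminaries

**Infoset Trees.** A tree $\mathcal T$ has finite layers $\mathcal X_1=\{x_1\},\mathcal X_2,\dots,\mathcal X_H$. Each infoset has at least one action, and each infoset in $\mathcal X_H$ has at least two. A *sequence* is an infoset-action pair $z=(x,a)$, and $\mathcal Z_h$ is the set of sequences at step $h$. For $h<H$, the nonempty child sets $C(z)$, $z\in\mathcal Z_h$, partition $\mathcal X_{h+1}$. Elements of $\mathcal Z_H$ are *leaves*, and $N=|\mathcal Z_H|\ge|\mathcal Z_h|$.

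**Sequence Form.** For a policy $\mu$, let $\mu(z)$ be the product of its action probabilities along the path ending in $z$. These vectors form a polytope $\Pi$. A *transition* $p$ assigns a distribution to each set $C(z)$. Let $p(x)$ be the product of its probabilities along the path to $x$, and put $p(x,a)=p(x)$. Then $\sum_{z\in\mathcal Z_h}\mu(z)p(z)=1$ for every $h$.

**Games with Linear Rewards.** A game on $\mathcal T$ is a finite two-player zero-sum partially observable Markov game, with tree-structured states and perfect recall, in which the learner's infosets form $\mathcal T$. The players move simultaneously at each step. A state $s\in x$ and actions $(a,b)$ occur with probability $p_{1:h}(s)\mu(x,a)\nu_{1:h}(y(s),b)$. The three factors belong to chance, the learner and the opponent, whose infoset is $y(s)$.

**Assumption 2.1.** Rewards lie in $[-1,1]$. At step $h$ of episode $t$, the mean reward is $\langle\phi(s,a,b),\theta_h^t\rangle$, where the vectors lie in $\mathbb R^d$, $\|\phi\|_2\le1$ and $\|\theta_h^t\|_2\le\sqrt d$.

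The model of [LS] has $\theta_h^t=\theta_h$. We drop its convenience assumption that the features span $\mathbb R^d$.

**Learning Protocol.** The learner knows $\mathcal T,d,T$. In episode $t$ it chooses $\mu^t$, while an adversary chooses $(\nu^t,\theta^t)$ based on the past. The learner observes its sequences $z_h^t$ and rewards $r_h^t$. After the episode it receives, for every $z=(x,a)$, the composite feature
$$\phi^t(z)=\sum_{s\in x,\,b}p_{1:h}(s)\,\nu^t_{1:h}(y(s),b)\,\phi(s,a,b).$$

The same sum without $\phi(s,a,b)$ defines a transition $p^t(z)$, which is not revealed. Put $g^t(z)=\langle\phi^t(z),\theta_h^t\rangle$. Conditioning on the past and on $(\mu^t,\nu^t,\theta^t)$, we have
$$\mathbb P_t(z_h^t=z)=\mu^t(z)p^t(z),\qquad \mathbb E_t[r_h^t\mathbf 1\{z_h^t=z\}]=\mu^t(z)g^t(z),\qquad |g^t(z)|\le p^t(z).\tag{1}$$

**Regret Minimization.** As in [LS], the regret is
$$\mathfrak R^T=\max_{\mu\in\Pi}\mathbb E\sum_{t=1}^T\langle\mu-\mu^t,g^t\rangle.$$
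Let $\mathfrak R^\star(\mathcal T,d,T)$ be the infimum over algorithms of its supremum over games on $\mathcal T$ and adversaries.

**Definition 2.2.** A pure policy $\pi$ *covers* a leaf $z$ if $\pi(z)=1$. The *coverage number* $W_d$ is the maximum, over $d$ pure policies, of the number of leaves covered by at least one of them.

Clearly $W_d\le\min(dW_1,N)$ and $W_1\le X$. Also $W_d=N$ when $d\ge N$.

## 3 Hybrid Follow-the-Regularized-Leader

### 3.1 A Dimension-Dependent Balanced Transition

The transition of [LS] maximizes the smallest reach probability, while that of Fiegel et al. (2023) is proportional to subtree sizes. We use one that depends on $d$.

**Lemma 3.1.** *There are a positive transition $p^\star$ and a policy $\mu^\star$ such that every sequence $z$ satisfies*
$$1/p^\star(z)\le W_d\big(\mu^\star(z)+1/d\big).$$

### 3.2 Algorithm Description

Let $q_h$ be a known bound on $p^t(z)$ for all $t$ and $z\in\mathcal Z_h$. The choice $q_h=1$ is always valid. The algorithm takes a positive transition $p^\star$, a policy $\mu^\star$ and a number $K$ satisfying
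$$\frac1{p^\star(z)}\le K\max\Big\{\mu^\star(z),\frac1{q_hd}\Big\}\qquad(z\in\mathcal Z_h,\ h\in[H]).\tag{2}$$
Call $z$ *heavy* if $1/p^\star(z)\le K\mu^\star(z)$, and *light* otherwise. Set
$$\eta=\frac16\sqrt{\frac{\log N}{KT}},\qquad \gamma=\eta K,\qquad \eta_z=\frac\eta{p^\star(z)},\qquad \Psi(\mu)=\sum_z\frac{\mu(z)}{\eta_z}\log\big(p^\star(z)\mu(z)\big).$$
If $\gamma>1/2$, play arbitrarily. Otherwise run the following algorithm.

**Algorithm 1 (Hybrid FTRL).** In each episode $t$:

1. Compute $\hat\mu^t=\arg\max_{\mu\in\Pi}\{\langle\mu,\sum_{k<t}\tilde g^k\rangle-\Psi(\mu)\}$.
2. Play $\mu^t=(1-\gamma)\hat\mu^t+\gamma\mu^\star$, and then receive $\phi^t$.
3. For heavy $z\in\mathcal Z_h$, set $\tilde g^t(z)=r_h^t\mathbf 1\{z_h^t=z\}/\mu^t(z)$.
4. Let $Q_h=\sum_{z\in\mathcal Z_h\text{ light}}\mu^t(z)\phi^t(z)\phi^t(z)^\top$, with pseudoinverse $Q_h^+$. For light $z\in\mathcal Z_h$, set
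$$\hat g^t(z)=\phi^t(z)^\top Q_h^+\phi^t(z_h^t)\,r_h^t\,\mathbf 1\{z_h^t\text{ light}\},\qquad v^t(z)=q_h\,\phi^t(z)^\top Q_h^+\phi^t(z),$$
$$\tilde g^t(z)=\operatorname{clip}_{[-1/\eta_z,1/\eta_z]}\hat g^t(z)+\min\{\eta_zv^t(z),2/\eta_z\}.$$

Here $\hat g^t$ is the estimator of [LS], restricted to light sequences. It can be large with either sign, whereas the quadratic stability bound for entropy needs one-sided control. We therefore clip it and add an optimistic bonus, in the spirit of Exp3.P (Auer et al., 2002).

### 3.3 Analysis

**Proposition 3.2.** *Under (2), Algorithm 1 has $\mathfrak R^T\le12H\sqrt{KT\log N}$.*

Lemma 3.1 gives (2) with $q_h=1$ and $K=2W_d$, which yields the following theorem. The lemma and the proposition are proved in Appendix A.

**Theorem 3.3.** *For all $\mathcal T,d,T$, we have $\mathfrak R^\star(\mathcal T,d,T)\le17H\sqrt{W_dT\log N}$.*

**Remark 3.4.** Take $H=3$, with $A$ actions at every infoset, and let $d=A^2$. Give one sequence at step 2 exactly $A$ children, and every other nonterminal sequence one child. Then
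$$W_1=A,\qquad X\ge A^2,\qquad N\ge A^3,\qquad A^2\le W_d\le2A^2.$$
If the opponent can select the child, the coefficient $\lambda$ of [LS] is at least $A$. Each earlier upper bound in Table 1 is then at least $A^{3/2}\sqrt T$. The minimax regret is $\widetilde\Theta(A\sqrt T)$ for $T\ge2A^2$.

## 4 Regret Lower Bounds

Write
$$m(w)=\lceil2^{10}H^2\log_2(2w)\rceil.$$
We have not optimized the constants. The proofs are in Appendices B and C.

**Theorem 4.1.** *For every $\mathcal T$, $d\ge1$ and $T\ge W_d$,*
$$\mathfrak R^\star(\mathcal T,d,T)\ge m(W_d)^{-12H}\sqrt{W_dT}.$$
*This holds even if the chance transitions and state features are known and the pairs $(\nu^t,\theta^t)$ are i.i.d.*

The upper and lower bounds differ by a factor independent of $T$. This factor is polylogarithmic in $N$ for fixed $H$, and is $N^{o(1)}$ whenever $H=o(\log N/\log\log N)$.

**Theorem 4.2.** *Fix $\mathcal T$ and $d$. Let $w=\min(d,N)$ and $T\ge w$. There is a game on $\mathcal T$ with no opponent, whose transitions and features are known in advance, on which every algorithm has regret at least $m(w)^{-12H}\sqrt{wT}$ for some fixed parameter.*

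Taking $d=N$ shows that the tabular rate is optimal on every tree of fixed depth.

**Theorem 4.3.** *Suppose each infoset at step $h$ has $A_h$ actions and each sequence at step $h<H$ has $k_h$ children, all powers of two. Put $\kappa_h=k_1\cdots k_{h-1}$. Restrict the games and adversaries by requiring $p^t(z)\le\lambda/\kappa_h$ on $\mathcal Z_h$, for a known $\lambda\in[1,\kappa_H]$. If $w=\min(\lambda d,N)$ and $T\ge w$, the minimax regret lies between*
$$m(w)^{-12H}\sqrt{wT}\qquad\text{and}\qquad17H\sqrt{wT\log N}.$$

On these trees, the restriction is exactly Assumption 4.1 of [LS].

**Remark 4.4.** Theorems 3.3 and 4.1 also hold with a *fixed* parameter, if the ambient dimension is unrestricted and $d$ bounds the rank of the composite features at each step of each episode. The upper bound uses only this rank, and Appendix C.2 checks the lower bound. When the parameter is fixed and the ambient dimension is also $d$, we do not claim that $W_d$ is tight.

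**Technique Overview.** Suppose the root has $M$ actions, each followed by one of $k$ random binary decisions. It is natural to plant gaps of size $\varepsilon$ below one root action. But a second-moment test detects them after about $\sqrt k/\varepsilon^2$ visits, whereas the bound $\sqrt{MkT}$ requires them to stay hidden for about $k/\varepsilon^2$ visits.

We instead build two priors with different optimal values and many equal moments. At each large decision node, the number of good branches is $J^2$ for a centered binomial $J$, and the priors differ in the parity of $J$. Only the even prior can produce no good branch. Yet the parity stays hidden until a $1/\mathrm{polylog}$ fraction of the branches has been explored. Observation nodes concentrate the values and spread out the visits. The sample cost therefore multiplies across both kinds of node.

Finally, a learner observes its own total reward. If it cannot distinguish the priors, it earns almost the same under both, and must have large regret under the better one.

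## 5 Conclusion

For fixed horizon, the coverage number determines the minimax regret of adversarial linear IIEFGs on each tree, up to logarithmic factors. Two questions remain. Our lower bound deteriorates exponentially in $H$, so it does not settle deep trees with constant branching. Also, the proof of Theorem 4.1 uses that features arrive after the episode. Seeing them beforehand lets a learner choose which infosets to sample, and may lead to a different complexity measure.

## A Proof of the Regret Upper Bound

### A.1 The Balanced Transition

*Proof of Lemma 3.1.* Let $\mu^\star$ maximize $\sum_{z\in\mathcal Z_H}\log(1+d\mu(z))$ over $\Pi$. For each leaf, put $c(z)=d/(1+d\mu^\star(z))$. First-order optimality and $(1-u)^d\le(1+du)^{-1}$ give
$$\max_{\mu\in\Pi}\sum_{z\in\mathcal Z_H}c(z)\mu(z)=\sum_{z\in\mathcal Z_H}\frac{d\mu^\star(z)}{1+d\mu^\star(z)}\le\sum_{z\in\mathcal Z_H}\big[1-(1-\mu^\star(z))^d\big]\le W_d.$$
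The last sum is the expected number of leaves covered by $d$ independent pure policies sampled from $\mu^\star$.

Define $U(x)=\max_ac(x,a)$ at step $H$, and $U(x)=\max_a\sum_{x'\in C(x,a)}U(x')$ at earlier steps. Then $U(x_1)$ is the maximum above. Let $p^\star$ choose each child $x'$ with probability proportional to $U(x')$. Induction down the tree gives $p^\star(x)\ge U(x)/U(x_1)$.

For $z=(x,a)$, choose a leaf $z'$ at or below $z$. Then $U(x)\ge c(z')\ge(\mu^\star(z)+1/d)^{-1}$, which proves the claim. ∎

### A.2 Bounding the Bias, Penalty and Stability Terms

*Proof of Proposition 3.2.* If $\gamma>1/2$, the claimed bound exceeds the trivial bound $2HT$. So assume $\gamma\le1/2$. The entropy regularizer makes $\hat\mu^t$ positive, and $\hat\mu^t\le2\mu^t$. We suppress $t$ when considering a single episode.

**Heavy sequences.** By (1), $\mathbb E_t\tilde g(z)=g(z)$ and $\mathbb E_t\tilde g(z)^2\le p(z)/\mu(z)$. Since $\mu\ge\gamma\mu^\star$, we have $|\eta_z\tilde g(z)|\le1$. At each step,
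$$\sum_{z\text{ heavy}}\hat\mu(z)\eta_z\mathbb E_t\tilde g(z)^2\le2\eta K\sum_{z\in\mathcal Z_h}\mu^\star(z)p(z)=2\eta K.\tag{3}$$

**Light sequences.** Each light feature lies in the range of $Q_h$. Thus (1) gives $\mathbb E_t\hat g(z)=g(z)$ and $\mathbb E_t\hat g(z)^2\le v(z)$. By (2), $\eta_z\le\eta K/(q_hd)$. Hence, at each step,
$$\sum_{z\text{ light}}\hat\mu(z)\eta_zv(z)\le\frac{2\eta K}d\operatorname{rank}Q_h\le2\eta K.\tag{4}$$

Clipping changes $\hat g(z)$ by at most $\eta_z\hat g(z)^2$. If the bonus equals $\eta_zv(z)$, it compensates for this change in expectation. Otherwise $\tilde g(z)\ge1/\eta_z\ge q_h\ge g(z)$. The square of the bonus is at most $2v(z)$. In both cases,
$$0\le\mathbb E_t\tilde g(z)-g(z)\le2\eta_zv(z),\qquad \mathbb E_t\tilde g(z)^2\le6v(z),\qquad|\eta_z\tilde g(z)|\le3.\tag{5}$$

**Combining the terms.** The standard FTRL inequality (Lattimore and Szepesvári, 2020, Theorem 28.5) states that, for every $\mu\in\Pi$,
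$$\sum_t\langle\mu-\hat\mu^t,\tilde g^t\rangle\le\Psi(\mu)-\min_\Pi\Psi+\sum_t\big[\langle\hat\mu^{t+1}-\hat\mu^t,\tilde g^t\rangle-D_\Psi(\hat\mu^{t+1},\hat\mu^t)\big],$$
where $D_\Psi$ is the Bregman divergence. The penalty is at most $H\log N/\eta$, since $p^\star\mu$ is a probability distribution on each layer.

Maximizing each bracket over all nonnegative vectors $\hat\mu^{t+1}$ bounds it by
$$\sum_z\frac{\hat\mu^t(z)}{\eta_z}\big(e^{\eta_z\tilde g^t(z)}-1-\eta_z\tilde g^t(z)\big)\le2\sum_z\hat\mu^t(z)\eta_z\tilde g^t(z)^2.$$
Here we used $e^u-1-u\le2u^2$ for $u\le3$. By (3)–(5), the expectation is at most $28\eta KH$.

Replacing $\tilde g^t$ by $g^t$ costs at most $4\eta KH$ per episode, by (4) and (5). Replacing $\hat\mu^t$ by $\mu^t$ costs at most $2\gamma H$. Therefore
$$\mathfrak R^T\le\frac{H\log N}\eta+34\eta KHT\le12H\sqrt{KT\log N}.\qquad∎$$

## B A Lower Bound for Regular Systems

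A *system* of shape $(M_1,k_1,\dots,k_{H-1},M_H)$ is an array of biases $u(i,j)\in[-1/2,1/2]$, where $i\in\prod_h[M_h]$ and $j\in\prod_h[k_h]$. Its $G=\prod_hM_h\prod_hk_h$ entries are called *coins*.

In one *visit*, the learner chooses $i_1$, sees a fresh uniform $j_1$, chooses $i_2$, and so on. After choosing $i_H$, it chooses a sign $\sigma$ and receives a fresh $\pm1$ reward with mean $\sigma u(i,j)$. The optimal value is
$$V(u)=\max_{i_1}\operatorname*{avg}_{j_1}\cdots\operatorname*{avg}_{j_{H-1}}\max_{i_H}|u(i,j)|.$$
If $Y$ is the total reward from $T$ visits, the regret is $TV(u)-\mathbb EY$.

**Proposition B.1.** *Let $T\ge G$, and let $m\ge m(G)$ be an integer. Every learner has regret at least $m^{-11H}\sqrt{GT}$ on some system of the given shape.*

Fix such an $m$, and note that $m\ge2^{10}$. We will use the following tail bound. If $Z$ is binomial with mean at most $y/6$, then
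$$\mathbb P(Z>y)\le2^{-y}.\tag{6}$$
This follows from $\mathbb P(Z\ge l)\le(e\,\mathbb EZ/l)^l$ with $l=\lfloor y\rfloor+1$.

### B.1 The Parity Priors

Let $J\sim\mathrm{Bin}(2m,1/2)-m$. Taking a finite difference of order $2m$ shows that $\mathbb E[(-1)^Jf(J)]=0$ for every polynomial $f$ of degree less than $2m$. Thus each parity has probability $1/2$, and the conditional laws $\rho_0$ (even) and $\rho_1$ (odd) have equal moments of all orders below $2m$. The bound $\binom{2l}l4^{-l}\ge1/(2\sqrt l)$ gives $\rho_0(0)\ge2/m$.

Call $M$ *admissible* if $M=1$ or $M\ge m^3$. For $b\in\{0,1\}$, define a random set $S_b\subseteq[M]$ as follows.

- If $M=1$, let $S_0=\varnothing$ and $S_1=\{1\}$.
- If $M\ge m^3$, draw $J\sim\rho_b$ and then a uniform subset of size $J^2$.

In both cases,
$$\mathbb P(S_1=\varnothing)=0,\qquad\mathbb P(S_0=\varnothing)\ge2/m.\tag{7}$$

The *advantage* of a test is the absolute difference between its acceptance probabilities under two hypotheses. Put $\alpha=1/(12m)$.

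**Lemma B.2.** *If $M\ge m^3$, a randomized test making at most $\alpha M$ adaptive membership queries distinguishes $S_0$ from $S_1$ with advantage at most $2^{-m}$.*

*Proof.* Condition on the test's randomness and assume that it makes $Q=\lfloor\alpha M\rfloor$ distinct queries. By exchangeability, the answers have the same law as the membership indicators of $1,\dots,Q$.

For $B\subseteq[Q]$,
$$\mathbb P(B\subseteq S_b\mid J)=\prod_{l=0}^{|B|-1}\frac{J^2-l}{M-l}\in\big[0,(m^2/M)^{|B|}\big].$$
This is a polynomial of degree $2|B|$ in $J$, so its expectation does not depend on $b$ when $|B|<m$. Inclusion–exclusion gives
$$\mathbb P(S_b\cap[Q]=D)=\sum_{D\subseteq B\subseteq[Q]}(-1)^{|B\setminus D|}\,\mathbb P(B\subseteq S_b).$$
Each $B$ occurs for $2^{|B|}$ sets $D$. The total variation distance is therefore at most
$$\frac12\sum_{l\ge m}\binom Ql\Big(\frac{2m^2}M\Big)^l\le\frac12\sum_{l\ge m}(e/6)^l\le2^{-m}.\qquad∎$$

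### B.2 The Last Decision

Two priors $P_0,P_1$ on systems of the same shape are *$(n,R,\delta)$-hard* if the following hold.

1. Every adaptive test making at most $n$ visits has advantage at most $\delta$.
2. There is an interval $I$ of length $R$ such that $P_b(V\notin I)\le\delta$ for both $b$, and
$$\mathbb E_1\operatorname{clip}_IV-\mathbb E_0\operatorname{clip}_IV\ge R/m^2.$$

The budget $n$ need not be an integer.

**Lemma B.3.** *For admissible $M$ and $0<\varepsilon\le1/2$, there is an $(M/(m^5\varepsilon^2),\varepsilon,2^{1-m})$-hard pair of shape $(M)$ with biases in $[-\varepsilon,\varepsilon]$.*

*Proof.* Take $I=[0,\varepsilon]$. Multiplying a reward by the chosen sign gives a toss of the chosen coin, so we may work with tosses.

**Case $M=1$.** Under $P_b$, let $u=\varepsilon J/m$ with $J\sim\rho_b$. Write the unconditioned variable as $J=J'+\xi$, where $J'$ and $\xi$ are independent centered binomials with $2m-2$ and $2$ trials. Then
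$$\mathbb E[(-1)^J|J|\mid J']=\frac{(-1)^{J'}}4\big(2|J'|-|J'+1|-|J'-1|\big)=-\tfrac12\mathbf 1\{J'=0\}.$$
Hence $\mathbb E_1V-\mathbb E_0V=(\varepsilon/m)\,\mathbb P(J'=0)\ge\varepsilon/m^2$.

Relative to fair tosses, $n$ tosses have density $\prod_{l\le n}(1+ur_l)$. Expand this in the orthonormal basis of products of distinct $r_l$. When $n\varepsilon^2\le1/4$, the squared $L^2$ distance between the two mixture densities is
$$\sum_l\binom nl(\mathbb E_1u^l-\mathbb E_0u^l)^2\le4\sum_{l\ge2m}4^{-l}\le4^{-m}.$$
This proves condition 1.

**Case $M\ge m^3$.** Under $P_b$, let $u(i)=\varepsilon\mathbf 1\{i\in S_b\}$. Condition 2 follows from (7).

Put $n_0=(\alpha/(12\varepsilon))^2$. By Pinsker's inequality, the laws of $\lfloor n_0\rfloor$ tosses with biases $0$ and $\varepsilon$ are within total variation $\varepsilon\sqrt{n_0}=\alpha/12$. They can therefore be written as mixtures sharing a component of weight $1-\alpha/12$.

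Flag each coin independently with probability $\alpha/12$. Draw the first $\lfloor n_0\rfloor$ tosses of each unflagged coin from the common component. A simulator now needs to query membership in $S_b$ only for coins that are flagged or visited more than $n_0$ times.

By (6), more than $\alpha M/2$ coins are flagged with probability at most $2^{-m}$. With a budget of $\alpha Mn_0/2$ visits, at most $\alpha M/2$ coins are visited more than $n_0$ times. The flags are independent of $S_b$, so Lemma B.2 bounds the advantage by $2^{1-m}$. Finally,
$$\frac{\alpha Mn_0}2=\frac{M}{288\cdot12^3\,m^3\varepsilon^2}\ge\frac M{m^5\varepsilon^2}.\qquad∎$$

### B.3 Adding a Decision and an Observation

**Lemma B.4.** *Let $(P_0,P_1)$ be $(n,R,\delta)$-hard, with $n\ge m$ and $\delta\ge2^{-m}$. Suppose $M$ is admissible, $k\ge m^8$ and $5Mk\delta\le m^{-2}$. After prepending $(M,k)$ to the shape, there is an $(Mkn/m^2,R',5Mk\delta)$-hard pair with $R'\ge R/m^2$ and the same bound on the biases.*

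*Proof.* A *branch of type $c$* consists of $k$ independent systems drawn from $P_c$. Each visit to the branch is routed to a uniformly random one of them. Denote this random branch by $B_c$.

Under the new prior $P'_b$, draw $S_b$. Then draw $M$ independent branches, giving type 1 to those in $S_b$ and type 0 to the others.

**Step 1: testing one branch.** Let $\bar n=kn/6$, and consider a test making at most $\bar n$ visits to one branch. Modify it to reject just before any of the $k$ systems would exceed $n$ visits. By (6), this lowers each acceptance probability by at most $k2^{-n}$.

Now change the $k$ systems from $P_0$ to $P_1$ one at a time. Each change moves the modified test's acceptance probability by at most $\delta$, because the other systems can be simulated. The original advantage is thus at most $k\delta+k2^{-n}\le2k\delta$. This proves condition 1 when $M=1$.

**Step 2: testing $M\ge m^3$ branches.** We can implement $B_c$ by drawing each response from its conditional law given that branch's transcript. These laws are defined for every transcript, since all biases lie in $[-1/2,1/2]$.

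Let $\widetilde B_1$ use the conditional laws of $B_0$ for the first $\lfloor\bar n\rfloor$ visits, and those of $B_1$ afterwards. A test can simulate the later responses itself. By Step 1, it therefore distinguishes $\widetilde B_1$ from $B_1$ with advantage at most $2k\delta$, whatever its budget.

Conditionally on $S_b$, replace the type 1 branches by copies of $\widetilde B_1$, one at a time. This changes the acceptance probability by at most $2Mk\delta$ under each hypothesis.

After the replacement, a branch's type is needed only when it receives more than $\bar n$ visits. A test with $\alpha M\bar n$ visits can thus be simulated with at most $\alpha M$ membership queries. By Lemma B.2, its original advantage is at most
$$4Mk\delta+2^{-m}\le5Mk\delta.$$
Since $\alpha M\bar n=Mkn/(72m)\ge Mkn/m^2$, condition 1 follows.

**Step 3: the value gap.** Put $v_c=\mathbb E_c\operatorname{clip}_IV$, $\Delta=v_1-v_0\ge R/m^2$ and $\tau=\Delta/(4m)$. The value of a branch is the average of its $k$ system values. Apply Hoeffding's inequality to the clipped values. A type $c$ branch has value within $\tau$ of $v_c$, except with probability
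$$k\delta+2\exp\big(-k/(8m^6)\big)\le2k\delta.$$
So, except with probability $2Mk\delta$, the new system has value within $\tau$ of
$$v_0+\Delta\mathbf 1\{S_b\ne\varnothing\}.$$

Take $I'=[v_0-\tau,v_1+\tau]$. Its length satisfies $\Delta\le R'\le2\Delta$. By (7), the new clipped expectations differ by at least
$$\frac{2\Delta}m-2\tau-4Mk\delta R'\ge\frac\Delta m\ge\frac{R'}{m^2}.$$
This proves condition 2. ∎

### B.4 From Indistinguishability to Regret

*Proof of Proposition B.1.* Restrict to arrays that do not depend on $i_h$ when $M_h<m^3$, and do not depend on $j_h$ when $k_h<m^8$. Delete these coordinates, since a learner can simulate the deleted observations. Merge consecutive decisions that no longer have an observation between them.

The resulting shape has at most $H$ decisions, all of admissible size, and all its observation sizes are at least $m^8$. Its number of coins $G'$ satisfies $m^{-11H}G\le G'\le G$.

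Set $\varepsilon=m^{-3H}\sqrt{G'/T}\le m^{-3}$. Apply Lemma B.3 to the last decision, and Lemma B.4 repeatedly up to the root. We check the hypotheses.

- The initial budget is at least $m$, and subsequent budgets increase.
- All error parameters are at most $\delta:=2^{1-m}5^HG$. We have $\delta\le m^{-11H}$, because $H\le\sqrt m/32$ and $\log_2m\le\sqrt m$ imply
$$\log_2(2G)+3H+11H\log_2m\le m.$$

The final budget is at least $G'/(m^{2H+3}\varepsilon^2)\ge T$. The final interval has length at least $\varepsilon m^{-2(H-1)}$. All values lie in $[0,\varepsilon]$, which meets this interval, so clipping changes a value by at most $\varepsilon$. Hence
$$\mathbb E_1V-\mathbb E_0V\ge\varepsilon(m^{-2H}-2\delta).\tag{8}$$

Fix a learner. Its total reward $Y$ is a martingale of variance at most $T$ plus a drift of magnitude at most $\varepsilon T$. Under either prior,
$$(\mathbb E_bY^2)^{1/2}\le\sqrt T+\varepsilon T\le2m^{3H}\varepsilon T.$$
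The two laws of $Y$ are within total variation $\delta$. By Cauchy–Schwarz,
$$|\mathbb E_1Y-\mathbb E_0Y|\le\sqrt{2\delta(\mathbb E_0Y^2+\mathbb E_1Y^2)}\le4\sqrt\delta\,m^{3H}\varepsilon T.\tag{9}$$

No learner beats the optimal value in expectation, so $\mathbb E_0Y\le T\,\mathbb E_0V$. Together with (8) and (9), this gives
$$T\,\mathbb E_1V-\mathbb E_1Y\ge\varepsilon T\big(m^{-2H}-2m^{-11H}-4m^{-5H/2}\big)\ge\tfrac12m^{-5H}\sqrt{G'T}\ge m^{-11H}\sqrt{GT}.$$
Some system in the support of $P_1$ has at least this regret. ∎

## C Proofs of the Regret Lower Bounds

### C.1 Finding a Regular Subtree

A *copy* of a shape in $\mathcal T$ is a rooted subtree of the following form. At step $h<H$, each retained infoset keeps $M_h$ actions and each retained sequence keeps $k_h$ children. At step $H$, each retained infoset keeps $2M_H$ actions, labeled by $(i_H,\sigma)$. Each coin thus corresponds to two leaves.

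**Lemma C.1.** *For every set $\mathcal L$ of $w\ge1$ leaves, there is a copy of some shape with $m(w)^{-2H}w\le G\le w$ coins, in which every coin has a leaf in $\mathcal L$.*

*Proof.* We use standard dyadic pigeonholing. Keep $\mathcal L$ and its ancestors. Counting both infosets and sequences as nodes, there are $2H-1$ levels of internal nodes. Process them from the bottom up, maintaining that all surviving nodes of the last processed level carry equally many leaves.

Let $c_v\le w$ be the number of surviving children of a node $v$ in the current level. Then
$$\sum_{l=0}^{\lfloor\log_2w\rfloor}2^l\,|\{v:c_v\ge2^l\}|\ge\sum_vc_v.$$
Choose $l$ with the largest term. Keep exactly $2^l$ children of each node with $c_v\ge2^l$, and delete the other nodes of the level. This preserves the invariant and retains at least a $1/\log_2(2w)$ fraction of the leaves.

At the end, pair up the retained actions of each final infoset. If there is only one, add a second action of that infoset. Then $G\le w$ and
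$$G\ge\frac{w}{2(\log_2(2w))^{2H-1}}\ge m(w)^{-2H}w.\qquad∎$$

### C.2 Embedding a System in a Game

Fix a copy of a shape and a system $u$. In all the games below, rewards and features are zero before step $H$. The final reward is $\pm1$. Its mean is $\sigma u(i,j)$ at a retained leaf. At every other leaf, the mean and the feature are zero. While the learner stays in the copy, it is routed to a uniformly random retained child.

Leaving the copy gives no additional power. A system learner can simulate it by completing its visit and using a private uniformly random sign, which makes the reward a fair toss. Proposition B.1 therefore applies whenever the composite features can also be simulated.

*Proof of Theorem 4.1.* Choose $d$ pure policies covering $W_d$ leaves, and apply Lemma C.1 to those leaves.

We first show that $\prod_hM_h\le d$. Fix $j$, and take one covered leaf from each coin $(i,j)$. The paths to any two of these leaves first separate by taking different actions at the same infoset. A pure policy therefore covers at most one of them, which proves the inequality.

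Order each child set with the retained children first. Let the opponent's action $b_h$ select the $b_h$-th child, or the last child if there are fewer. States record both players' actions, and the opponent observes only its own. In episode $t$, the opponent uses a pure policy $j^t$ drawn independently and uniformly from $\prod_h[k_h]$.

Assign distinct coordinates of $\mathbb R^d$ to the tuples $i$. Give the leaf $(i,j,\sigma)$ the feature $\sigma e_i$, and set
$$\theta_H^t=\sum_iu(i,j^t)\,e_i.$$
Assumption 2.1 holds, and the rewards have the required means.

The composite features depend only on $j^t$. They arrive after the episode, when a system learner has already seen $j^t$, so they can be simulated. Proposition B.1 with $m=m(W_d)$ gives regret at least
$$m^{-11H}\sqrt{GT}\ge m^{-12H}\sqrt{W_dT}.\qquad∎$$

For Remark 4.4, use the features $\sigma e_{(i,j)}\in\mathbb R^G$ and the fixed parameter $\theta_H=u$. The composite features still depend only on $j^t$. In each episode they span at most $\prod_hM_h\le d$ dimensions.

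*Proof of Theorem 4.2.* Apply Lemma C.1 to any $w$ leaves. Let chance choose uniformly among the retained children, and by an arbitrary known rule outside the copy. Since $G\le w\le d$, we can use the features $\sigma e_{(i,j)}$ and the fixed parameter $u$, padded with zeros. The composite features are constant and independent of $u$. Proposition B.1 with $m=m(w)$ gives the claim. ∎

*Proof of Theorem 4.3.* For the upper bound, the uniform transition satisfies (2) with $q_h=\lambda/\kappa_h$, $K=\lambda d$ and any $\mu^\star$. Use Proposition 3.2 if $\lambda d\le N$, and Theorem 3.3 otherwise.

For the lower bound, round $\lambda$ and $d$ down to powers of two $\lambda_0$ and $d_0$. All branching numbers are powers of two. We can therefore factor $k_h=k_h'k_h''k_h'''$, and choose divisors $M_h$ of $A_h$ for $h<H$ and $M_H$ of $A_H/2$, such that
$$\prod_hk_h'=\lambda_0,\qquad\prod_hM_h\prod_hk_h''=\min\{d_0,N/(2\lambda_0)\}.$$

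Label children by triples $(j_h',j_h'',j_h''')$. The opponent selects $j'$ by a fresh uniformly random pure policy in each episode, and chance selects $j''$ and $j'''$ uniformly. Then $p^t(z)\le\lambda_0/\kappa_h$ on $\mathcal Z_h$.

Let the rewards ignore $j'''$. The game implements a system with decision sizes $M_h$, observation sizes $k_h'k_h''$, and
$$G=\min(\lambda_0d_0,N/2)\in[w/4,w].$$
Use the features $\sigma e_{(i,j'')}\in\mathbb R^d$, and let $\theta_H^t$ list the biases for the current $j'$. The composite features depend only on $j'$, so they can be simulated after each visit. Proposition B.1 with $m=m(w)$ completes the proof. ∎
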